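# Exact approximation threshold of the moderately clipped LASSO for linear, logistic and Poisson regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The moderately clipped LASSO (MCL) maximizes a log-likelihood minus a concave penalty whose slope falls from $\lambda$ to $\gamma$ at rate $1/a$. We determine how well this can be done in polynomial time, in the worst case over normalized designs, when $a>1$ and $0<\gamma/\lambda<1$ are fixed. Unless P = NP, the best approximation ratio for the penalized deviance is exactly $\lambda/\gamma$ in linear and Poisson regression, and exactly $1+\min(1,\sqrt a/2)(\lambda/\gamma-1)$ in logistic regression. One LASSO fit followed by one rounding pass attains it. Unless NP = RP, the lower bound persists for samples from correctly specified models, with singular design covariance, in which the oracle LASSO is the unique global maximizer with high probability.

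**Keywords:** generalized linear model, hardness of approximation, moderately clipped LASSO, oracle property

## 1. Introduction

Concave penalties select variables with less bias than the LASSO (Tibshirani, 1996), at the price of a nonconcave objective. Familiar examples are the smoothly clipped absolute deviation (SCAD) (Fan and Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010). The moderately clipped LASSO (MCL) of Kwon *et al.* (2015), like the combined penalties of Fan and Lv (2014), keeps a positive slope $\gamma$ for large coefficients.

Lee *et al.* (2020) studied the MCL for the generalized linear model (GLM). Their theory identifies the global maximizer over sparse vectors with an oracle LASSO, whereas their algorithm, based on the concave-convex procedure (CCCP), seeks a local maximizer. The MCL penalty lies between two LASSO penalties. Hence their algorithm, started at zero, is within a factor $\lambda/\gamma$ of the optimum on every data set. We ask how far this factor can be improved.

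Under restricted eigenvalue or restricted convexity conditions, oracle solutions can be computed efficiently (Wang *et al.*, 2013; Fan *et al.*, 2014; Loh and Wainwright, 2017). Without such conditions, exact optimization is NP-hard (Huo and Chen, 2010). The closest result is that of Chen *et al.* (2017), who proved for general concave penalties that additive errors of order $n^{c_1}p^{c_2}$, $c_1+c_2<1$, in the unnormalized objective are NP-hard to achieve. Strong lower bounds are also known for sparsity-constrained problems (Arora *et al.*, 1997; Zhang *et al.*, 2014; Foster *et al.*, 2015). To our knowledge, none of these results determines the approximation ratio of a concave penalized likelihood.

In this paper, we determine it for linear, logistic and Poisson regression with normalized designs. The answer is governed by the threshold level $\lambda_*$ of the penalty, which Zhang and Zhang (2012) used for statistical purposes. An efficient algorithm can always match the optimal value of the LASSO at level $\lambda_*$, and it is NP-hard to match it at level $(1-\varepsilon)\lambda_*$. This also gives exact ratios for the SCAD and MCP relative to coefficient vectors with bounded entries. For the MCL, we extend the lower bound to correctly specified models in which the oracle LASSO is the unique global maximizer.

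Section 2 defines the problem and the algorithm. Section 3 states the results, Section 4 evaluates the threshold, and Section 5 discusses its scope. Conditions and proofs are collected in the appendices.

## 2. Moderately clipped LASSO and the rounded LASSO

### 2.1. Definition

For data $(y_i,x_i)\in\mathbb R\times\mathbb R^p$, $i\le n$, consider

$$
Q(\beta)=L(\beta)-\lambda^2\sum_{j=1}^p\varphi\left(\frac{|\beta_j|}{\lambda}\right),\qquad
L(\beta)=\frac1n\sum_{i=1}^n\left\{y_ix_i^T\beta-b(x_i^T\beta)\right\}.
$$

Here $b(\theta)$ is $\theta^2/2$, $\log(1+e^\theta)$ or $e^\theta$, so that $\kappa=b''(0)$ is $1$, $1/4$ or $1$. The shape $\varphi$ is fixed, and $\lambda>0$ is part of the input. With $a>1$ and $g=\gamma/\lambda\in[0,1)$, the MCL has

$$
\varphi(s)=\begin{cases}s-s^2/(2a), & 0\le s\le a(1-g),\\ gs+a(1-g)^2/2, & s>a(1-g).\end{cases}\tag{2.1}
$$

The additive constant in the second branch is the one that makes the penalty continuous. It differs from the constant printed in Lee *et al.* (2020). The case $g=0$ is the MCP. We take $a$ and $g$ rational.

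The threshold level is

$$
\lambda_*=\tau\lambda,\qquad \tau=\inf_{s>0}\left\{\frac{\kappa s}{2}+\frac{\varphi(s)}{s}\right\}.\tag{2.2}
$$

Put $s_*=0$ if $\tau=\varphi'(0+)$, and otherwise let $s_*>0$ attain the infimum. For the MCL, $s_*=0$ when $a\kappa\ge1$, and $s_*=(1-g)\sqrt{a/\kappa}$ when $a\kappa<1$. Therefore

$$
\lambda_*=\gamma+\min(1,\sqrt{a\kappa})\,(\lambda-\gamma).\tag{2.3}
$$

Ratios refer to the *penalized deviance*

$$F(\beta)=\sup L-Q(\beta)\ge0.$$

A *$\rho$-approximation algorithm* receives rational data, $\lambda$ and a tolerance $\epsilon_0>0$. It returns $\hat\beta$ with $F(\hat\beta)\le\rho\inf F+\epsilon_0$, in time polynomial in the input length and $1/\epsilon_0$. We add the words *at radius $B$* when the infimum is restricted to $\|\beta\|_\infty\le B\lambda$. The output is never restricted.

### 2.2. Algorithm

The following algorithm is a deterministic form of Maurey's sparsification argument (Pisier, 1981).

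**Algorithm 1** The rounded LASSO

1. Find a maximizer $\beta$ of the concave function $L(\beta)-\lambda_*\|\beta\|_1$.
2. For $j=1,\dots,p$ in turn, if $0<|\beta_j|<s_*\lambda$, replace $\beta_j$ by whichever of $0$ and $s_*\lambda\,\mathrm{sign}(\beta_j)$ gives the larger $Q$.
3. Return the result $\hat\beta^R$.

When $s_*=0$, the second step does nothing.

## 3. Approximation properties

We use conditions (A1)–(A3) of Appendix A. The first two cover the MCL, MCP and SCAD in all three models, and (A3) normalizes the columns of the design.

**Theorem 1.** *(Attainable value) Under (A1)–(A3),*

$$
Q(\hat\beta^R)\ge L(\beta)-\lambda_*\|\beta\|_1\quad\text{for all }\beta\in\mathbb R^p.
$$

The main result is that the constant $\lambda_*$ cannot be lowered.

**Theorem 2.** *(Lower bound) Assume (A1) and (A2), and fix a rational $B>0$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns $\hat\beta$ with the guarantee*

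$$
Q(\hat\beta)\ge L(\beta^*)-(1-\varepsilon)\lambda_*\|\beta^*\|_1\tag{3.1}
$$

*for all data with centered columns, all $\lambda\ge1/n$ and all nonzero $\beta^*\in\{0,B\lambda\}^p$ such that*

$$
1-\varepsilon\le\frac1n\sum_{i=1}^nx_{ij}^2\le1\quad(j\le p),\qquad \sup L-L(\beta^*)\le\varepsilon\lambda_*\|\beta^*\|_1.\tag{3.2}
$$

When $\varphi(B)\le(1-\varepsilon)\tau B$, the vector $\beta^*$ itself satisfies (3.1), so the obstacle is purely computational. The theorem also holds with the restriction $p>n$. Indeed, we may append copies of a column, and merging the coefficients of identical columns never decreases $Q$.

**Corollary 1.** *(Exact threshold) Assume (A1)–(A3).*

*(a) For the MCL with $0<g<1$, there is a $\rho_*$-approximation algorithm, where*

$$
\rho_*=\frac{\lambda_*}{\gamma}=1+\min(1,\sqrt{a\kappa})\left(\frac\lambda\gamma-1\right).
$$

*(b) For any $\varphi$ and any rational $B>0$ with $\tau B>\varphi(B)$, there is a $\tau B/\varphi(B)$-approximation algorithm at radius $B$.*

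*In both cases, no smaller constant is attainable unless P = NP.*

For example, in linear regression the exact ratio at radius $B\ge a$ is $2B/a$ for the MCP and $2B/(a+1)$ for the SCAD.

The data in Theorem 2 are deterministic. The next theorem gives the same barrier for samples from a GLM in which the MCL has the oracle property. Let $\mathcal A$ be the support of the true vector $\beta^*$, and let $q=|\mathcal A|$. The oracle LASSO $\hat\beta^{oL}$ maximizes $L(\beta)-\gamma\|\beta\|_1$ over vectors supported on $\mathcal A$. So that algorithms have finite input, Gaussian responses are rounded to multiples of $1/n$.

**Theorem 3.** *(Lower bound under global optimality of the oracle LASSO) Assume (A1), and consider the MCL with $0\le g<1$. Fix $\varepsilon\in(0,1)$ and a rational $\alpha\in(0,1/2)$, and set $\lambda=n^{-\alpha}$. There are a constant $B$ and an infinite family of GLMs, each with an i.i.d. sample of size $n$ polynomial in $p$, with the following properties.*

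*(i) The predictive variables are centered and sub-Gaussian. The true vector lies in $\{0,B\lambda\}^p$, and no other vector with at most $q$ nonzero entries gives the same distribution.*

*(ii) With probability at least $1-1/p$, (3.2) holds, $\hat\beta^{oL}$ has support $\mathcal A$ and is the unique maximizer of $Q$ on $\mathbb R^p$, and*

$$Q(\hat\beta^{oL})\ge L(\beta^*)-(\gamma+\varepsilon\lambda)\|\beta^*\|_1.$$

*(iii) Unless NP = RP, no randomized polynomial-time algorithm achieves (3.1) with probability at least $2/p$ on every member of the family.*

The models in this family have $p<n$ and a singular covariance matrix, and their signals are a constant multiple of $\lambda$. They therefore lie outside the sparse Riesz condition and the tuning conditions of Lee *et al.* (2020). Theorem 3 shows that the conclusion of their global optimality theorem, even on the whole parameter space, does not make the estimator easier to approximate.

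Finally, we locate their algorithm relative to the threshold.

**Proposition 1.** *(CCCP from zero) Assume (A1) and (A3), and consider the MCL with $0<g<1$. Start the CCCP at zero and solve each step exactly. From the first step on, all iterates satisfy $F\le(\lambda/\gamma)\inf F$. In logistic regression, for every $\rho<1/g$ there are data satisfying (A3) and a value of $\lambda$ for which all iterates satisfy $F>\rho\inf F$.*

Thus, unless P = NP, the first CCCP step already has the best possible ratio in linear and Poisson regression, and in logistic regression with $a\ge4$. In logistic regression with $a<4$, the CCCP from zero is suboptimal. Starting it at $\hat\beta^R$ restores the optimal ratio, by the ascent property.

## 4. Numerical illustration

Table 1 evaluates the formula of Corollary 1(a). The value $a=1.1$ is the one used for the MCL in the simulations of Lee *et al.* (2020).

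Table 1: *Best polynomial-time approximation ratio, assuming P ≠ NP*

| Model | $\lambda/\gamma=2$ | $\lambda/\gamma=4$ | $\lambda/\gamma=8$ |
|---|---|---|---|
| Linear or Poisson, $a>1$ | 2 | 4 | 8 |
| Logistic, $a=1.1$ | 1.52 | 2.57 | 4.67 |
| Logistic, $a=2.1$ | 1.72 | 3.17 | 6.07 |
| Logistic, $a\ge4$ | 2 | 4 | 8 |

## 5. Concluding remarks

For fixed $a$ and $\gamma/\lambda$, the best value of the MCL objective that can be guaranteed in polynomial time is the optimal value of a LASSO at level (2.3). The second tuning parameter thus has an exact computational meaning in addition to its role in shrinkage.

The results concern the worst case over designs, and they do not conflict with good performance under restricted eigenvalue conditions. We have not determined the best ratio when $\lambda/\gamma$ grows with $n$.

## Appendix A: Regularity conditions

**(A1)** The model is linear with unit variance, logistic or Poisson, with the canonical link.

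**(A2)** The function $\varphi$ is nondecreasing, $\varphi(0)=0<\varphi(1)$, and $\varphi(s)/s$ is nonincreasing. The numbers $\tau$, $s_*$ and $\varphi(s_*)$ are algebraic. In the Poisson model, $s_*=0$.

**(A3)** $n^{-1}\sum_ix_{ij}^2\le1$ for all $j\le p$.

**Remark 1.** Under (A2), $\varphi$ is subadditive and continuous on $(0,\infty)$, and $\varphi(s)\ge\varphi(1)\min(s,1)$. In particular, $\tau>0$. Algebraicity is used only to run Algorithm 1 to a prescribed accuracy. The requirement $s_*=0$ in the Poisson model holds for the MCL and MCP with $a>1$, and for the SCAD.

## Appendix B: Proofs

**Proof of Theorem 1:** If $s_*=0$, then $\varphi(s)\le\tau s$ for all $s$, and the claim follows. Otherwise the model is linear or logistic, so $b''\le\kappa$, and (A3) gives $-\partial^2L/\partial\beta_j^2\le\kappa$ everywhere.

Start from the LASSO objective. When coordinate $j$ is processed, replace its term $\lambda_*|\beta_j|$ by the concave penalty. It suffices to show that this never decreases the objective. Write $|\beta_j|=s\lambda$.

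If $s\ge s_*$, then $\varphi(s)\le s\varphi(s_*)/s_*\le\tau s$. If $s<s_*$, consider moving $|\beta_j|$ to $s_*\lambda$ with probability $s/s_*$, and to zero otherwise. This preserves the mean and has variance at most $\lambda^2ss_*$. The expected loss in $L$ plus the expected penalty is at most

$$
\lambda^2s\left\{\frac{\kappa s_*}{2}+\frac{\varphi(s_*)}{s_*}\right\}=\lambda_*|\beta_j|.
$$

The better of the two values does at least as well. □

The lower bounds use two published results. A *label cover instance* consists of a regular graph on vertices $1,\dots,N$ and a map $\pi_{ev}:\{1,\dots,R\}\to\{1,\dots,R'\}$ for each edge $e$ and each endpoint $v$. A labeling $(k_v)$ satisfies $e=\{v,v'\}$ if $\pi_{ev}(k_v)=\pi_{ev'}(k_{v'})$.

**Lemma 1.** *(Khot, 2002; Guruswami et al., 2016; in the form stated by Briët et al., 2017) For every $\zeta>0$ there is an integer $d$ such that, for every $\sigma>0$, there are $R,R'$ for which it is NP-hard to distinguish*

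- *YES: some labeling satisfies all edges;*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances in which every fiber of every $\pi_{ev}$ has at most $d$ elements and, for each $v$ and $k\ne k'$, at most a fraction $\sigma$ of the edges at $v$ have $\pi_{ev}(k)=\pi_{ev}(k')$.*

**Lemma 2.** *(Mulmuley et al., 1987) Give the elements of a set of size $M$ independent uniform weights in $\{1,\dots,2M\}$. Any fixed nonempty family of subsets has a unique member of minimum weight with probability at least $1/2$.*

Call $w=(w_{vk})\in\mathbb R^{NR}$ *consistent* if

$$
\sum_{k:\,\pi_{ev}(k)=l}w_{vk}=\sum_{k:\,\pi_{ev'}(k)=l}w_{v'k}\quad\text{for all }e=\{v,v'\}\text{ and }l\le R'.\tag{B.1}
$$

The indicator of a labeling is consistent exactly when the labeling satisfies all edges.

Given a rational $\delta\in(0,1)$ and an integer $K\ge1$, call $v$ *tame* if $\sum_k\min(w_{vk}^2,1)\le K$. A consistent $w$ is a *witness* if

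- **(W1)** at most $\delta N/8$ vertices are not tame, and
- **(W2)** at least $\delta N$ vertices have $\max_k|w_{vk}|>\delta$.

These properties can be checked in polynomial time. The next lemma adapts the decoding argument of Guruswami *et al.* (2016) and Briët *et al.* (2017), who also use the subspace (B.1).

**Lemma 3.** *Take $\zeta=\delta^5/(32K^2)$ and $\sigma=\delta^5/(1024d^4K^2)$ in Lemma 1. Then a NO instance has no witness.*

**Proof of Lemma 3:** Let $w$ be a witness, and put

$$S_v=\{k:|w_{vk}|>\delta/(4d)\},\qquad S'_v=\{k:|w_{vk}|>\delta/2\}.$$

For tame $v$, we have $|S_v|\le16d^2K/\delta^2$ and $|S'_v|\le4K/\delta^2$. Hence $\pi_{ev}$ fails to be injective on $S_v$ for at most a fraction $\sigma|S_v|^2/2\le\delta/8$ of the edges at $v$.

Both endpoints of a random oriented edge $(v,v')$ are uniformly distributed. So, with probability at least $\delta-4(\delta/8)=\delta/2$, both endpoints are tame, both maps are injective on the respective sets, and $|w_{vk}|>\delta$ for some $k$.

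Consider such an edge. The other labels in the fiber of $k$ contribute at most $\delta/4$, so the corresponding sum in (B.1) exceeds $3\delta/4$ in absolute value. The matching fiber at $v'$ contains at most one label of $S_{v'}$, and its remaining labels contribute at most $\delta/4$. It therefore contains a label of $S'_{v'}$.

Label each vertex independently and uniformly from $S'_v$, and arbitrarily if this set is empty. The expected fraction of satisfied edges is at least $(\delta/2)\{\delta^2/(4K)\}^2=\zeta$. □

We now construct the design. Let $\eta\le1/4$ be the reciprocal of an integer, and set $\delta=\eta^2$ and $T=\eta^{-3}$. The coordinates are triples $j=(v,k,t)$ with $t\le T$. The $R$ coordinates sharing $(v,t)$ form a *block*. There are $p=NRT$ coordinates and $q=NT$ blocks.

Let $\mathcal V_0\subset\mathbb R^p$ consist of the vectors made of $T$ identical copies of a consistent $w$. We identify such a vector with $w$. Let $\mathcal V$ be a subspace of $\mathcal V_0$ defined by rational equations, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. It is rational and computable in polynomial time.

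For $u\in\mathbb R^p$, put $m_{vt}=\sum_ku_{vkt}$ and $m_v=\sum_tm_{vt}$. Define a matrix $W$ and a vector $c$ by

$$
Wu-c=\Big((1-\eta)(I-\Pi)u,\ \ \eta(m_{vt}-B)_{v,t},\ \ \eta(m_v-TB)_v\Big),
$$

and set

$$
\Phi(u)=\frac\kappa2\|Wu-c\|^2+\sum_j\varphi(|u_j|).
$$

The projection $\Pi$ is dominated by the projection that averages the copies, so $0\le\Pi_{jj}\le1/T$. The columns of $W$ therefore satisfy

$$
1-3\eta\le\|W_j\|^2=(1-\eta)^2(1-\Pi_{jj})+2\eta^2\le1-\eta.\tag{B.2}
$$

If the copied indicator $\chi^*$ of a labeling lies in $\mathcal V$, then $u^*=B\chi^*$ satisfies $Wu^*=c$ and $\|u^*\|_1=Bq$.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$ and $B_0>0$. For all sufficiently small $\eta$ and every $B\ge B_0$, there is $K$, independent of the label cover instance and its parameters, such that*

$$\Phi(u)\le(1-\varepsilon/2)\tau Bq\quad\Longrightarrow\quad \Pi u\text{ is a witness}.$$

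**Proof of Lemma 4:** Let $w=\Pi u$ and $C_0=\max\{2/\varphi(1),9/\kappa\}$. By Remark 1,

$$
T\sum_{v,k}\min(w_{vk}^2,1)\le2\sum_j\min(u_j^2,1)+2\|u-w\|^2\le C_0\Phi(u)\le C_0\tau BNT.
$$

Markov's inequality gives (W1) for any integer $K\ge8C_0\tau B/\delta$.

For (W2), put $\tau'=\min\{(1-\eta)^4\tau,\ \tau-\kappa\eta/2\}$, which is positive for small $\eta$. We claim that

$$
\frac\kappa2(1-\eta)^2(s-\delta)_+^2+\varphi(s)\ge\tau's\quad\text{for all }s\ge0.\tag{B.3}
$$

If $s\ge\eta$, then $s-\delta\ge(1-\eta)s$, and (2.2) applies. If $s<\eta$, then (2.2) gives $\varphi(s)\ge\tau s-\kappa s^2/2\ge\tau's$.

The function $\Phi(u)$ is a sum of nonnegative contributions, one for each vertex. Suppose that $\max_k|w_{vk}|\le\delta$. Every coordinate $j$ of $v$ then has $|u_j-w_j|\ge(|u_j|-\delta)_+$. By (B.3), the contribution of $v$ is at least

$$
\tau'm_v+\frac{\kappa\eta^2}{2}(m_v-TB)^2\ge\tau'TB-\frac{\tau'^2}{2\kappa\eta^2}\ge T\left(\tau'B-\frac{\eta\tau^2}{2\kappa}\right).
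$$

If (W2) fails, this applies to more than $(1-\delta)N$ vertices. Hence

$$\Phi(u)\ge(1-\eta^2)\left(\tau'-\frac{\eta\tau^2}{2\kappa B_0}\right)Bq.$$

Since $\tau'\to\tau$ as $\eta\to0$, this contradicts the hypothesis for small $\eta$. □

In the reductions, we choose $\eta\le\varepsilon/4$ and $K$ by Lemma 4, and then $\zeta,d,\sigma,R$ by Lemmas 1 and 3. All of these are constants, and $O(\cdot)$ refers to $N\to\infty$. Instances of bounded size can be solved by enumeration, so we assume that $p$ is large.

Next we realize $\Phi$ by a GLM. Pad $W$ and $c$ with zero rows until their number of rows $D\le6p$ is a power of two. For $\xi_i\in\{-1,1\}^D$, let $x_i=W^T\xi_i$, and define the convex function

$$
\ell(z)=\frac1{n\lambda^2}\sum_i\left[b\{\lambda\xi_i^T(c+z)\}-b(\lambda\xi_i^Tc)-\lambda y_i\xi_i^Tz\right].
$$

Then $L(\lambda u)+\lambda^2\ell(Wu-c)$ does not depend on $u$. Put

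$$\Psi(u)=\ell(Wu-c)+\sum_j\varphi(|u_j|).$$

If $Wu^*=c$ and $\beta^*=\lambda u^*$, then

$$
Q(\lambda u)=L(\beta^*)-\lambda^2\Psi(u).\tag{B.4}
$$

**Lemma 5.** *Suppose that $\lambda\le p^{-10}$ and*

$$
\Big\|\frac1n\sum_i\xi_i\xi_i^T-I\Big\|\le p^{-10},\qquad
\Big\|\frac1n\sum_i\xi_i\{y_i-b'(\lambda\xi_i^Tc)\}\Big\|\le\lambda p^{-10}.\tag{B.5}
$$

*(a) Uniformly over $\|z\|\le p$, we have $\|\nabla\ell(z)-\kappa z\|=O(p^{-7})$ and $\ell(z)=\kappa\|z\|^2/2+O(p^{-6})$. For $\|z\|>p$, we have $\ell(z)\ge\kappa p^2/4$.*

*(b) Suppose that $\chi^*\in\mathcal V$ and $\beta^*=\lambda B\chi^*$. Then (3.2) holds, and (3.1) implies that $\Pi\hat\beta/\lambda$ is a witness.*

**Proof of Lemma 5:** We have $\ell(0)=0$, $\|\nabla\ell(0)\|\le p^{-10}$ and $\|c\|=O(\sqrt p)$. For $\|z\|\le p$, all the arguments $\lambda\xi_i^T(c+z)$ are $O(p^{-8})$. Thus

$$
\nabla^2\ell(z)=\frac1n\sum_ib''\{\lambda\xi_i^T(c+z)\}\xi_i\xi_i^T=\kappa I+O(p^{-8})
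$$

in operator norm. Integration gives the two estimates inside the ball. Convexity along rays gives the bound outside it.

The first part of (3.2) follows from (B.2) and (B.5). By (a), $\inf\ell\ge-O(p^{-6})$, so $\sup L-L(\beta^*)=O(\lambda^2p^{-6})$. This gives the second part.

By (B.4), inequality (3.1) says that $u=\hat\beta/\lambda$ has $\Psi(u)\le(1-\varepsilon)\tau Bq$. By (a), $\|Wu-c\|\le p$, and therefore $\Phi(u)\le(1-\varepsilon/2)\tau Bq$. Lemma 4 applies. □

**Proof of Theorem 2:** Take $B_0=B$, $\mathcal V=\mathcal V_0$ and $\lambda=p^{-10}$. Let the $\xi_i$ run over the rows of the Sylvester–Hadamard matrix of order $D$ and their negatives, each repeated $m=p^{21}$ times. Then the columns are centered, $\lambda\ge1/n$, and $n^{-1}\sum_i\xi_i\xi_i^T=I$.

For each distinct $\xi$, choose $m$ responses whose mean is within $2/m$ of $b'(\lambda\xi^Tc)$. They can be taken in $\{-1,0,1\}$, $\{0,1\}$ or $\{0,1,2\}$, according to the model. The second norm in (B.5) is at most $2\sqrt D/m\le p^{-20}$. Thus (B.5) holds, and the construction takes polynomial time.

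Run the hypothetical algorithm for its polynomial time bound, and accept if it returns $\hat\beta$ for which $\Pi\hat\beta/\lambda$ is a witness. Lemma 5(b) shows that every YES instance is accepted. Lemma 3 shows that no NO instance is accepted. Hence P = NP. □

**Proof of Corollary 1:** Theorem 1 gives

$$F(\hat\beta^R)\le\sup L-L(\beta)+\lambda_*\|\beta\|_1\quad\text{for every }\beta.$$

We have $\varphi(s)\ge gs$ in case (a), and $\varphi(s)\ge s\varphi(B)/B$ for $s\le B$ in case (b). These inequalities give the stated ratios. Step 1 of Algorithm 1 is a convex program, and the numerical errors in both steps can be kept below $\epsilon_0$ in polynomial time.

Conversely, let $1\le\rho<\tau B/\varphi(B)$. In case (a), such a $B$ exists for every $1\le\rho<\rho_*$, because $\varphi(B)/B\to g$. Choose $\varepsilon$ with

$$\rho\left\{\frac{\varphi(B)}{\tau B}+\varepsilon\right\}+\varepsilon\le1-\varepsilon.$$

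For the data of Theorem 2, put $S=\lambda_*\|\beta^*\|_1\ge\tau B/n^2$. By (3.2), $F(\beta^*)\le\{\varphi(B)/(\tau B)+\varepsilon\}S$. A $\rho$-approximation with tolerance at most $\varepsilon\tau B/n^2$ therefore has $F(\hat\beta)\le(1-\varepsilon)S$, which implies (3.1). □

**Proof of Theorem 3:** Write $\varphi(s)=gs+H(s)$, $s_0=a(1-g)$ and $h=a(1-g)^2/2$. Then $H(s)=h$ for $s\ge s_0$, and $H(s)\ge(1-g)\min(s,s_0)/2$ for all $s$.

Choose $\eta$ from Lemma 4 with $B_0=1$. Then choose an integer $B$ so large that $h\le\varepsilon B$ and

$$
B^\circ=B-\frac{g}{\kappa\eta^2(1+T)}\quad\text{satisfies}\quad B^\circ\ge4s_0,\qquad \frac{\kappa\eta^2(B^\circ)^2}{8}\ge h+1.
$$

*The family.* For integers $1\le\omega_{vk}\le2NR$ and $1\le\omega_0\le2N^2R$, let

$$
\mathcal V=\Big\{w\in\mathcal V_0:\ \sum_{v,k}(N\omega_{vk}-\omega_0)w_{vk}=0\Big\}.
$$

The indicator of a satisfying labeling lies in $\mathcal V$ exactly when its total weight is $\omega_0$.

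Let $n$ be the smallest power of two such that $n^\alpha$ is an integer, $n^\alpha\ge p^{10}$ and $n^{1-2\alpha}\ge p^{23}$. Draw the $\xi_i$ independently and uniformly from $\{-1,1\}^D$. Set $x_i=W^T\xi_i$, and draw $y_i$ with natural parameter $\lambda\xi_i^Tc$. As in Foster *et al.* (2015), the responses can be simulated without knowing the sparse vector.

The family consists of all such models with $p$ sufficiently large for which exactly one labeling has its indicator $\chi^*$ in $\mathcal V$. With $\beta^*=\lambda B\chi^*$, we have $x_i^T\beta^*=\lambda\xi_i^Tc$, so the model is correctly specified.

*Part (i).* Each $x_{ij}$ is a Rademacher sum with coefficient norm at most one. A vector $\lambda u$ gives the same distribution only if $Wu=c$, which means that $u\in\mathcal V$ and every block sums to $B$. If $u$ has at most $q$ nonzero entries, it has exactly one in each block. Hence $u=B\chi^*$.

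*Part (ii).* The expected squares of the two norms in (B.5) are at most $D^2/n$ and $O(D/n)$. The second bound includes the rounding of Gaussian responses. By Markov's inequality, (B.5) fails with probability $O(p^{-2})$. We work on the event that it holds, where Lemma 5 gives (3.2).

Let $u^\circ=B^\circ\chi^*$. By the choice of $B^\circ$, every coordinate of $\kappa W^T(Wu^\circ-c)$ equals $-g$. Expanding the quadratic gives

$$
\Phi(u)-\Phi(u^\circ)=\frac\kappa2\|W(u-u^\circ)\|^2+g\sum_j(|u_j|-u_j)+\sum_jH(|u_j|)-qh.
$$

Consequently,

$$
\Phi(u)-\Phi(u^\circ)\ge\frac\kappa2(1-\eta)^2\|(I-\Pi)u\|^2+\sum_{v,t}E_{vt},\tag{B.6}
$$

where

$$
E_{vt}=\frac{\kappa\eta^2}{2}(m_{vt}-B^\circ)^2+\sum_kH(|u_{vkt}|)-h.
$$

In each block, mark one entry of largest absolute value. Let $\chi$ be the indicator of the marked entries, and let $r_{vt}$ be the sum of the absolute values of the unmarked entries in the block. There are three cases.

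- If $|m_{vt}-B^\circ|\ge B^\circ/2$, then $E_{vt}\ge1$.
- Otherwise the block has $\ell_1$ norm at least $2s_0$. If all its entries are below $s_0$ in absolute value, then $\sum_kH(|u_{vkt}|)\ge2h$, so $E_{vt}\ge h$.
- In the remaining case, the marked entry contributes $h$, so
$$E_{vt}\ge\frac{\kappa\eta^2}{2}(m_{vt}-B^\circ)^2+\frac{1-g}{2}\min(r_{vt},s_0).$$

In particular, every $E_{vt}$ is nonnegative.

Now let $\Psi(u)\le\Psi(u^\circ)$. Since $\|Wu^\circ-c\|=O(\sqrt p)$, Lemma 5(a) gives $\Psi(u^\circ)=O(p)$. It then gives $\|Wu-c\|\le p$ and $\Phi(u)-\Phi(u^\circ)=O(p^{-6})$. By (B.6), every block is in the third case, and

$$
\|(I-\Pi)u\|^2+\sum_{v,t}\left\{(m_{vt}-B^\circ)^2+r_{vt}\right\}=O(p^{-6}).
$$

It follows that $\|u-B^\circ\chi\|=O(p^{-3})$ and $\|(I-\Pi)\chi\|=O(p^{-3})$.

The space $\mathcal V$ is defined by integer equations whose coefficient vectors have norm $O(p^{5/2})$. An integer vector outside $\mathcal V$ is therefore at distance at least a constant times $p^{-5/2}$ from it. Hence $\chi\in\mathcal V$, and so $\chi=\chi^*$.

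We have shown that the closed set $\{\Psi\le\Psi(u^\circ)\}$ lies within $O(p^{-3})$ of $u^\circ$. In particular, $\Psi$ has a global minimizer. Let $u$ be any such minimizer. By Lemma 5(a) and (B.2), every coordinate of $W^T\nabla\ell(Wu-c)$ equals $-g+o(1)$, uniformly.

If $u_j\ne0$ for some $j\notin\mathcal A$, stationarity would require that coordinate to have absolute value $\varphi'(|u_j|)=1-o(1)$. This is impossible because $g<1$. Thus $u$ has support $\mathcal A$, and its nonzero entries exceed $s_0$.

Near $\lambda u$, among vectors supported on $\mathcal A$, the function $Q$ differs from the oracle LASSO objective by a constant. That objective is strictly concave, because $b''>0$, $\sum_i\xi_i\xi_i^T$ is positive definite and $W_{\mathcal A}^TW_{\mathcal A}\succeq\eta^2I$. Therefore $\lambda u=\hat\beta^{oL}$. The inequality in (ii) follows from $Q(\hat\beta^{oL})\ge Q(\beta^*)$ and $\varphi(B)\le(g+\varepsilon)B$.

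*Part (iii).* Given a label cover instance, draw the weights $\omega_{vk}$ independently and uniformly. For each possible $\omega_0$, simulate the data, run the hypothetical algorithm for its time bound, and test whether $\Pi\hat\beta/\lambda$ is a witness. The simulation takes polynomial time with total variation error at most $p^{-2}$.

By Lemma 3, no test succeeds on a NO instance. On a YES instance, Lemma 2 shows that some $\omega_0$ gives a member of the family with probability at least $1/2$. For that member, Lemma 5(b) shows that the test succeeds with probability at least $2/p-O(p^{-2})$. Repeating $O(p)$ times gives an RP algorithm for an NP-hard problem. □

**Proof of Proposition 1:** Each CCCP step maximizes $L(\beta)-\lambda\|\beta\|_1$ plus the linearization, at the current iterate, of the convex function $\lambda\|\beta\|_1-\lambda^2\sum_j\varphi(|\beta_j|/\lambda)$. The first step from zero is thus the LASSO at level $\lambda$. The first claim follows from $gs\le\varphi(s)\le s$ and the ascent property.

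For the second claim, take an integer $B\ge2$, $p=B^2$ and $\eta=1/B$. Redefine $W$ and $c$ by

$$
Wu-c=\Big((1-\eta)\Big(\sum_ju_j-B\Big),\ \eta u_1,\dots,\eta u_p\Big),
$$

and define $\Phi$ and $\ell$ from them as before. Repeat each $\xi\in\{-1,1\}^{p+1}$ exactly $m^2$ times, with $x=W^T\xi$ and $\lambda=1/m$. Let $\lfloor m^2b'(\lambda\xi^Tc)\rfloor$ of the corresponding responses equal one, and the others zero.

Condition (A3) holds. For large $m$, the function $-L$ is strictly convex, coercive and invariant under permutations of the coordinates. By induction, each CCCP step has a unique solution, and all its coordinates are equal.

Let $m\to\infty$ with $B$ fixed. Then $\nabla\ell(0)\to0$, and $\nabla^2\ell\to\kappa I$ uniformly on compact sets. Since $\ell$ is convex and $W$ is injective, the infimum of $F(\lambda u)/\lambda^2$ over any fixed subspace converges to that of $\Phi(u)-\min_{u'}\kappa\|Wu'-c\|^2/2$. The subtracted constant lies in $[0,\kappa/2]$.

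For $u=(s/p,\dots,s/p)$ and $s'=\min(|s|,B)$,

$$
\Phi(u)\ge\frac\kappa8(B-s')^2+s'-\frac{s'^2}{2ap}\ge B-\frac2\kappa-1.
$$

On the other hand, $\Phi(B,0,\dots,0)\le gB+a/2+\kappa/2$. Taking $B$ and then $m$ large makes the ratio exceed any $\rho<1/g$. □
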